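\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hen}{\mathbb{H}}
\newcommand{\hen}{\mathrm{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\cv}{\boldsymbol{c}}
\newcommand{\qv}{\boldsymbol{q}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\dsum}{d_{\mathrm{sum}}}
\newcommand{\Csum}{C_{\mathrm{sum}}}

\begin{document}

\title{A Short Proof of the Secure Sum GDoF of the Symmetric Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chen's formula for the secure sum generalized degrees-of-freedom (GDoF) of the two-user symmetric Gaussian interference channel with confidential messages, under weak secrecy and with the channel known to all nodes. One scheme covers every regime in which jamming is used. Its symbols are weighted sums of small digits, and the code designer draws the weights at random, so that a union bound replaces the Diophantine analysis of the channel. The formula was known for almost all channel coefficients. We obtain it for all coefficients when the interference-to-signal ratio $\alpha$ (in decibel scale) differs from $1$, and for all coefficients with an irrational cross ratio when $\alpha=1$. The converse uses the chain rule and one entropy estimate. It also recovers Chen's constant-gap theorem for Gaussian wiretap coding without jamming, under the same conditions on the link strengths.
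\end{abstract}

\section{Introduction}

Information-theoretic secrecy goes back to Shannon \cite{Shannon}. Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} showed that channel noise can take the place of a secret key. Liu, Mari\'c, Spasojevi\'c and Yates \cite{LMSY} extended wiretap coding to the interference channel with confidential messages, in which each receiver is an eavesdropper on the other user.

In such a network a transmitter can protect the other user's message by jamming \cite{TY,LMSY}, and structured jamming can outperform Gaussian jamming \cite{HY}. Xie and Ulukus \cite{XU} aligned each jamming signal with the message it protects, and found that the secure sum degrees-of-freedom of the two-user channel is $2/3$ for almost all gains. Chen \cite{Chen} then determined the secure sum generalized degrees-of-freedom (GDoF) of the symmetric channel for every interference-to-signal ratio $\alpha$, again for almost all channel coefficients.

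The subject of this work is the proof of Chen's theorem. The scheme in \cite{Chen} uses pulse amplitude modulation (PAM) and is analyzed separately on four intervals of $\alpha$. Two of them need successive decoding. The other two need a Diophantine measure estimate of Niesen and Maddah-Ali \cite[Lemma~14]{NM}, together with a bound on an outage set of channels. The difficulty comes from the growing range of a PAM symbol: large integer multiples of different channel gains can nearly cancel.

We keep the integers small instead. Each symbol is a weighted sum of many digits from a fixed alphabet, and the weights are drawn at random. The minimum distance then follows from one union bound over the weights, with the channel held fixed. The same argument serves all four intervals, and there is no outage set when $\alpha\ne1$. We also shorten the converse. Apart from textbook facts, the only result we quote is the general binning bound of \cite{LMSY}, on which \cite{Chen} also relies.

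{\bf Some related works:} The GDoF formula, the constant-gap theorem (see also \cite{Chen17}) and, up to constants, the three outer bounds below are due to Chen \cite{Chen}. We keep Chen's side information for the first outer bound and Chen's argument for the second. We derive the third without auxiliary signals. The alignment pattern is that of \cite{XU,Chen}, and sending a private signal at the noise level of the other receiver is due to Etkin, Tse and Wang \cite{ETW}. Geng, Tandon and Jafar \cite{GTJ} gave a jamming scheme for the linear deterministic model. Sending integers along several real directions is the idea of real interference alignment \cite{MGMK}, where the directions are built from the channel gains. Constellations with many digits, separated at the receiver by an irrational gain, appear in \cite{EO,WSV}. Our union bound is of the kind used for subset sums with random weights \cite{Frieze}. What we add is the use of random weights in the jamming scheme, and the resulting analysis. Later papers study related models with a helper or with common randomness \cite{CG,CL,LC}; we know of no other proof of the full formula.

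Section~\ref{sec:model} sets up the model and the scheme without jamming, and Section~\ref{sec:main} states the results. Section~\ref{sec:jam} gives the jamming scheme, whose minimum distance is bounded in Section~\ref{sec:dist}. Section~\ref{sec:conv} proves the converse and Section~\ref{sec:concl} concludes. We write $\I$, $\Hen$ and $\hen$ for mutual information, entropy and differential entropy, and $(a)^+=\max\{a,0\}$. All logarithms are binary. The indices $k$ and $\ell$ always satisfy $\{k,\ell\}=\{1,2\}$.

\section{System model and preliminaries}\label{sec:model}

\subsection{Gaussian interference channel}

Let $P\ge1$ and $\rho=\sqrt P$. At time $t=1,\dots,n$, receiver $k$ observes
\begin{equation}
y_k(t)=g_{kk}x_k(t)+g_{k\ell}x_\ell(t)+z_k(t),\qquad g_{ij}=\rho^{\alpha_{ij}}h_{ij}.
\end{equation}
The strengths $\alpha_{ij}\ge0$ and the coefficients $h_{ij}\in(1,2]$ are fixed and known to all nodes. The noises are independent $\mathcal N(0,1)$ variables, and the real inputs satisfy $\E x_k(t)^2\le1$.

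Transmitter $k$ computes $x_k^n$ from a uniform message $w_k\in\{1,\dots,2^{nR_k}\}$ and from private randomness. The messages and the two sources of randomness are independent. A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$, there are codes of arbitrarily large length $n$ with
\[
\Pr[\hat w_k\ne w_k]\le\epsilon,\qquad \I(w_k;y_\ell^n)\le n\epsilon,\qquad k=1,2,
\]
where $\hat w_k$ is the estimate of receiver $k$. The secure capacity region is the closure of the set of achievable pairs, and $\Csum$ is the largest value of $R_1+R_2$ in it. The secure sum GDoF is
\begin{equation}\label{eq:gdof}
\dsum=\lim_{P\to\infty}\frac{\Csum}{\log\rho}.
\end{equation}
We take the limit over all real $P$. This includes the sequences considered in \cite{Chen}, along which each $\rho^{\alpha_{ij}}$ is a power of two.

In the \emph{symmetric} case, $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=\alpha_{21}=\alpha$. For this case we put
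\begin{equation}\label{eq:par}
\tau=(1-\alpha)^+,\qquad \delta=|1-\alpha|,\qquad \lambda=\min\{\alpha/3,\ (\alpha-2\delta)^+\}.
\end{equation}
Note that $\lambda>0$ exactly when $2/3<\alpha<2$.

Both schemes below use the standard inner bound from random binning.

\begin{lemma}[{\cite[Theorem~2 and Section~III-D]{LMSY}}]\label{lm:bin}
Let $(v_1,x_1)$ and $(v_2,x_2)$ be independent pairs of random variables with $\E x_k^2\le1$. Let $y_1,y_2$ be the outputs of one channel use with inputs $x_1,x_2$. Then the secure capacity region contains the pair
\[
R_k=\bigl(\I(v_k;y_k)-\I(v_k;y_\ell\,|\,v_\ell)\bigr)^+,\qquad k=1,2.
\]
\end{lemma}

The bound is stated in \cite{LMSY} for finite alphabets and applied there to the Gaussian channel; we use the Gaussian form, as does \cite{Chen}. The positive part is harmless. If the difference is negative for user $\ell$, replace $v_\ell$ by a constant, which does not lower the difference for user $k$.

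\subsection{A scheme without cooperative jamming}\label{sec:tin}

The scheme with Gaussian wiretap codebooks and treating interference as noise (GWC-TIN) takes $v_k=x_k\sim\mathcal N(0,\sigma_k^2)$, with $\sigma_k^2\le1$, in Lemma~\ref{lm:bin}. Its rates are the positive parts of
\begin{equation}
r_k=\frac12\log\Bigl(1+\frac{g_{kk}^2\sigma_k^2}{1+g_{k\ell}^2\sigma_\ell^2}\Bigr)-\frac12\log(1+g_{\ell k}^2\sigma_k^2).
\end{equation}
The choice $\sigma_k^2=P^{-\alpha_{\ell k}}$ gives
\begin{equation}\label{eq:rstar}
r_k^*=\frac12\log\Bigl(1+\frac{h_{kk}^2P^{\alpha_{kk}-\alpha_{\ell k}}}{1+h_{k\ell}^2}\Bigr)-\frac12\log(1+h_{\ell k}^2).
\end{equation}
In the symmetric case $r_k^*=\tau\log\rho+O(1)$. No choice of powers gives a larger GDoF, because
\[
r_k\le\frac12\log\frac{1+g_{kk}^2\sigma_k^2}{1+g_{\ell k}^2\sigma_k^2}\le\Bigl(\log\frac{g_{kk}}{g_{\ell k}}\Bigr)^+\le\tau\log\rho+1 .
\]
Thus the best sum GDoF of the GWC-TIN scheme is exactly $2\tau$.

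\section{Main results}\label{sec:main}

Let $\kappa=h_{11}h_{22}/(h_{12}h_{21})$ be the cross ratio of the channel coefficients.

\begin{theorem}\label{thm:main}
Consider the symmetric channel. Suppose that $\alpha\ne1$, or that $\alpha=1$ and $\kappa$ is irrational. Then the limit \eqref{eq:gdof} exists, and
\begin{equation}\label{eq:main}
\dsum=2(\tau+\lambda)=
\begin{cases}
2(1-\alpha), & 0\le\alpha\le 2/3,\\
2(2\alpha-1), & 2/3\le\alpha\le 3/4,\\
2(1-2\alpha/3), & 3/4\le\alpha\le 1,\\
2\alpha/3, & 1\le\alpha\le 3/2,\\
2(2-\alpha), & 3/2\le\alpha\le 2,\\
0, & \alpha\ge2.
\end{cases}
\end{equation}
Moreover, for $\alpha<2$ the GWC-TIN scheme is GDoF-optimal if and only if $\alpha\le2/3$.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:conv}. The GWC-TIN scheme attains it when $\lambda=0$ and falls short of it when $\lambda>0$, by Section~\ref{sec:tin}. When $\lambda>0$, the scheme of Section~\ref{sec:jam} attains it. The six cases follow from \eqref{eq:par}.
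\end{proof}

The coefficients with rational $\kappa$ form a null set, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{Chen}. For $\alpha\ge2$ every scheme attains the optimal GDoF of zero, and the ``only if'' clause of \cite{Chen} must also be read for $\alpha<2$. Some condition at $\alpha=1$ is necessary, since $\kappa=1$ gives $\dsum=0$ (see the end of Section~\ref{sec:conv}).

The same converse gives the second result of \cite{Chen}, which allows asymmetric strengths.

\begin{theorem}\label{thm:gap}
Suppose that
\begin{equation}\label{eq:cond}
\alpha_{\ell\ell}+(\alpha_{kk}-\alpha_{k\ell})^+\ge\alpha_{12}+\alpha_{21},\qquad k=1,2.
\end{equation}
Then $r_1^*+r_2^*\le\Csum\le r_1^*+r_2^*+11$ for all $P\ge1$ and all channel coefficients.
\end{theorem}

\begin{proof}
The GWC-TIN scheme gives the lower bound. The Appendix deduces the upper bound from Lemma~\ref{lm:outer}.
\end{proof}

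\section{Cooperative Jamming Scheme}\label{sec:jam}

In this section and the next, the hypothesis of Theorem~\ref{thm:main} holds and $\lambda>0$. Fix an integer $Q\ge2$, the size of the digit alphabet. The number of digits is
\begin{equation}\label{eq:m}
m=\Bigl\lfloor\frac{\lambda\log\rho}{\log(8Q)}\Bigr\rfloor,\qquad\text{so that}\qquad (8Q)^m\le\rho^\lambda .
\end{equation}
We take $P$, and hence $m$, sufficiently large in terms of $Q$, $\alpha$ and the $h_{ij}$.

\subsection{Signal mapping and interference alignment}

Let the message digits $\av_k$ and the jamming digits $\uv_k$ be uniform on $\{0,\dots,Q-1\}^m$. Let $p_k\sim\mathcal N(0,P^{-\alpha})$ be the GWC-TIN input. These six variables are independent. Given weights $\cv_1,\cv_2\in[0,1]^m$, to be chosen below, we apply Lemma~\ref{lm:bin} with
\begin{equation}\label{eq:x}
v_k=(\av_k,p_k),\qquad
x_k=p_k+\frac{g_{\ell\ell}\,\cv_k^\T\av_k+g_{k\ell}\,\cv_\ell^\T\uv_k}{8mQ\,\rho^{\max\{1,\alpha\}}}.
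\end{equation}
The fraction lies in $[0,1/2]$, so $\E x_k^2\le P^{-\alpha}+1/4\le1$. Since $\max\{1,\alpha\}+\tau=1+\delta$, the outputs are
\begin{equation}\label{eq:y}
y_k=\frac{\rho^\tau}{8mQ}\,S_k+\tilde y_k,\qquad \tilde y_k=g_{kk}p_k+g_{k\ell}p_\ell+z_k,
\end{equation}
where
\begin{equation}\label{eq:S}
S_k=\rho^{-1-\delta}\bigl[g_{11}g_{22}\,\cv_k^\T\av_k+g_{kk}g_{k\ell}\,\cv_\ell^\T(\av_\ell+\uv_k)+g_{12}g_{21}\,\cv_k^\T\uv_\ell\bigr].
\end{equation}
The term $\tilde y_k$ is the output of the GWC-TIN scheme alone. It has mean zero and variance at most $4P^{1-\alpha}+5\le9\rho^{2\tau}$. The term $S_k$ depends on the digits only through
\[
T_k=(\av_k,\ \av_\ell+\uv_k,\ \uv_\ell).
\]
In particular, the unintended digits $\av_\ell$ arrive masked by $\uv_k$.

\begin{lemma}\label{lm:dist}
For all sufficiently large $P$ there are weights $\cv_1,\cv_2\in[0,1]^m$ such that, for $k=1,2$, distinct values of $T_k$ give values of $S_k$ at least $m^2$ apart.
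\end{lemma}

\begin{proof}
See Section~\ref{sec:dist}.
\end{proof}

\subsection{Secure rate analysis}

Fix such weights. By \eqref{eq:y}, nearest-point decoding of $T_k$ from $y_k$ can fail only if $|\tilde y_k|\ge\rho^\tau m/(16Q)$. By Chebyshev's inequality this has probability at most $(48Q/m)^2$. As $T_k$ takes at most $(2Q)^{3m}$ values, Fano's inequality gives, for large $P$,
\[
\Hen(T_k|y_k)\le1+(48Q/m)^2\cdot3m\log(2Q)\le2 .
\]

The pairs $(T_k,y_k)$ and $(T_k,\tilde y_k)$ determine each other, and the digits are independent of the Gaussian variables. Therefore
\begin{align}
\I(v_k;y_k)&\ge\I(v_k;T_k,\tilde y_k)-\Hen(T_k|y_k)\ge m\log Q+\I(p_k;\tilde y_k)-2,\label{eq:good}\\
\I(v_k;y_\ell|v_\ell)&\le\I(v_k;T_\ell,\tilde y_\ell|v_\ell)=\I(\av_k;\av_k+\uv_\ell)+\I(p_k;\tilde y_\ell|p_\ell).\label{eq:leak}
\end{align}
Each digit leaks at most one bit:
\[
\I(\av_k;\av_k+\uv_\ell)=\Hen(\av_k+\uv_\ell)-\Hen(\uv_\ell)\le m\log(2Q)-m\log Q=m .
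\]
Also $\I(p_k;\tilde y_k)-\I(p_k;\tilde y_\ell|p_\ell)=r_k^*$, by the definition of the GWC-TIN rate. Subtracting \eqref{eq:leak} from \eqref{eq:good}, we see that Lemma~\ref{lm:bin} gives both users a secure rate
\[
R_k\ge r_k^*+m(\log Q-1)-2 .
\]
With $r_k^*=\tau\log\rho+O(1)$ and \eqref{eq:m}, this yields
\[
\liminf_{P\to\infty}\frac{\Csum}{\log\rho}\ge2\tau+2\lambda\,\frac{\log Q-1}{\log Q+3}.
\]
Letting $Q\to\infty$ proves the lower bound in \eqref{eq:main}.

\section{Proof of Lemma~\ref{lm:dist}}\label{sec:dist}

Fix $k$ and list the parts of $T_k$ from weakest to strongest. That is, let $(\qv_1,\qv_2,\qv_3)$ be $(\uv_\ell,\av_\ell+\uv_k,\av_k)$ if $\alpha\le1$, and $(\av_k,\av_\ell+\uv_k,\uv_\ell)$ if $\alpha>1$. In both cases \eqref{eq:S} reads
\[
S_k=\cv_k^\T(A_1\qv_1+A_3\qv_3)+A_2\,\cv_\ell^\T\qv_2,
\]
where $A_1,A_2,A_3$ equal $\rho^{\alpha-2\delta},\rho^{\alpha-\delta},\rho^{\alpha}$, respectively, times factors in $(1,4]$. Since $\lambda>0$, \eqref{eq:par} gives $\alpha-2\delta\ge\lambda$ and $\alpha\ge3\lambda$. Averaging these gives $\alpha-\delta\ge2\lambda$. Hence
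\begin{equation}\label{eq:A}
A_j\ge\rho^{j\lambda},\qquad j=1,2,3.
\end{equation}

The vectors $\qv_1$ and $\qv_3$ share their weights, so we must rule out cancellation between them. There is a constant $\eta\in(0,1]$ such that, for all large $P$,
\begin{equation}\label{eq:eta}
|A_1e+A_3e'|\ge\eta A_3\qquad\text{for all integers }|e|,|e'|<Q\text{ with }e'\ne0 .
\end{equation}
If $\alpha\ne1$, then $A_1/A_3\le4P^{-\delta}\to0$, and $\eta=1/2$ works. If $\alpha=1$, then $A_1/A_3=1/\kappa$ is a fixed irrational number, and there are only finitely many pairs $(e,e')$.

Now draw the $2m$ entries of $\cv_1,\cv_2$ independently and uniformly from $[0,1]$. Let $(\ev_1,\ev_2,\ev_3)\ne0$ be the difference of two values of $(\qv_1,\qv_2,\qv_3)$, and let $j$ be the largest index with $\ev_j\ne0$. The corresponding difference of the values of $S_k$ is
\[
\Delta=\cv_k^\T(A_1\ev_1+A_3\ev_3)+A_2\,\cv_\ell^\T\ev_2 .
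\]
This is a linear form in the $2m$ weights, and one of its coefficients has magnitude at least $\eta A_j$. For $j=3$ this follows from \eqref{eq:eta}. For $j=1,2$ it holds because $\ev_3=0$ and $\ev_j$ is a nonzero integer vector. Conditioning on the other $2m-1$ weights gives
\[
\Pr[\,|\Delta|<m^2\,]\le\frac{2m^2}{\eta A_j}.
\]

The entries of $\ev_1,\ev_2,\ev_3$ are integers of magnitude less than $2Q$. By \eqref{eq:m} and \eqref{eq:A}, the number of differences with a given $j$ is therefore at most
\[
(4Q)^{jm}\le2^{-m}\rho^{j\lambda}\le2^{-m}A_j .
\]
Sum over these differences, the three values of $j$ and the two receivers. The probability that some $|\Delta|$ is less than $m^2$ is at most $12m^22^{-m}/\eta$. This is less than $1$ for large $P$, so suitable weights exist.\hfill$\square$

\section{Converse}\label{sec:conv}

\begin{lemma}\label{lm:outer}
Let $\beta_k=\max\{\alpha_{\ell\ell}-\alpha_{k\ell},\ \alpha_{\ell k}-(\alpha_{kk}-\alpha_{k\ell})^+\}$. Every achievable pair satisfies
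\begin{equation}\label{eq:B1}
R_1+R_2\le\tfrac12\log(6+48P^{\beta_1})+\tfrac12\log(6+48P^{\beta_2}).
\end{equation}
In the symmetric case it also satisfies, for $k=1,2$,
\begin{align}
R_k&\le(2-\alpha)^+\log\rho+O(1)\qquad\text{if }\alpha\ge1,\label{eq:B2}\\
2R_k+R_\ell&\le(\alpha+3\tau)\log\rho+O(1),\label{eq:B3}
\end{align}
where the $O(1)$ terms are absolute constants.
\end{lemma}

\begin{corollary}\label{cor:conv}
For every symmetric channel, $\limsup_{P\to\infty}\Csum/\log\rho\le2(\tau+\lambda)$.
\end{corollary}

\begin{proof}
The number $\tau+(\alpha-2\delta)^+$ equals $\max\{1-\alpha,2\alpha-1\}=\beta_k$ if $\alpha\le1$, and $(2-\alpha)^+$ if $\alpha\ge1$. So \eqref{eq:B1} and \eqref{eq:B2} bound the limit superior by $2\tau+2(\alpha-2\delta)^+$. Adding the two inequalities \eqref{eq:B3} bounds it by $2\tau+2\alpha/3$.
\end{proof}

In the rest of this section $x_k,y_k,z_k$ denote sequences of length $n$, and $x=(x_1,x_2)$. The \emph{power} of a sequence $s$ is $\frac1n\sum_t\E s(t)^2$. Fano's inequality and the secrecy constraint give
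\begin{equation}\label{eq:fano}
nR_k\le\I(w_k;y_k)-\I(w_k;y_\ell)\le\I(x_k;y_k),
\end{equation}
where the first inequality holds up to an additive term $n\epsilon+n\epsilon R_k+1$. We omit this term below, since it vanishes on dividing by $n$ and letting $n\to\infty$ and $\epsilon\to0$. We need one estimate, which is standard.

\begin{lemma}\label{lm:est}
Let $s=f(x)+z$, where $z$ is a sequence of independent $\mathcal N(0,1)$ variables, independent of $(x,U,V)$. If $s-\varphi(V)$ has power at most $N$ for some function $\varphi$, then $\I(U;s|V)\le\frac n2\log N$.
\end{lemma}

\begin{proof}
Gaussian variables maximize entropy, so $\hen(s|V)\le\hen(s-\varphi(V))\le\frac n2\log(2\pi eN)$. On the other hand, $\hen(s|U,V)\ge\hen(s|U,V,x)=\frac n2\log(2\pi e)$.
\end{proof}

We combine it with the following consequence of the chain rule:
\begin{equation}\label{eq:chain}
\I(U;s|W)\le\I(U;V|W)+\I(U;s|V,W).
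\end{equation}
By symmetry, it suffices to prove \eqref{eq:B2} and \eqref{eq:B3} for $k=1$.

\subsection{Proof of bound \eqref{eq:B1}}

Substitute $\I(w_k;y_j)=\I(x;y_j)-\I(x;y_j|w_k)$ in \eqref{eq:fano} and add over $k$. The unconditioned terms cancel, leaving
\begin{equation}\label{eq:sum}
n(R_1+R_2)\le\bigl[\I(x;y_2|w_1)-\I(x;y_1|w_1)\bigr]+\bigl[\I(x;y_1|w_2)-\I(x;y_2|w_2)\bigr].
\end{equation}
To bound the first bracket, let $\theta=\rho^{(\alpha_{11}-\alpha_{12})^+}$ and
\[
s_1=\theta x_1+z',\qquad s_2=g_{12}x_2+z_1,
\]
where $z'$ is a new independent sequence of $\mathcal N(0,1)$ noise. The sequence
\[
y_2-\frac{g_{21}}{\theta}s_1-\frac{g_{22}}{g_{12}}s_2=z_2-\frac{g_{21}}{\theta}z'-\frac{g_{22}}{g_{12}}z_1
\]
has power at most $1+8P^{\beta_1}$. If $\alpha_{11}\ge\alpha_{12}$, then
\[
s_1-\frac{\theta}{g_{11}}y_1=z'-\frac{h_{12}}{h_{11}}x_2-\frac{\theta}{g_{11}}z_1
\]
has power at most $6$. Otherwise $\theta=1$, and $s_1$ itself has power at most $2$. The inputs $x_1,x_2$ are independent given $w_1$. Applying \eqref{eq:chain} and Lemma~\ref{lm:est} first to $y_2$ and then to $s_1$, we get
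\begin{align*}
\I(x;y_2|w_1)-\tfrac n2\log(1+8P^{\beta_1})
&\le\I(x;s_1,s_2|w_1)\\
&=\I(x_1;s_1|w_1)+\I(x_2;y_1|x_1,w_1)\\
&\le\tfrac n2\log6+\I(x_1;y_1|w_1)+\I(x_2;y_1|x_1,w_1)\\
&=\tfrac n2\log6+\I(x;y_1|w_1).
\end{align*}
So the first bracket in \eqref{eq:sum} is at most $\frac n2\log(6+48P^{\beta_1})$. Exchanging the users bounds the second.

\subsection{Proof of bound \eqref{eq:B2}}

Let $s=g_{11}x_1+z_1$. Since $w_1\to s\to y_1$ is a Markov chain, \eqref{eq:fano} and \eqref{eq:chain} give
\[
nR_1\le\I(w_1;s)-\I(w_1;y_2)\le\I(w_1;s|y_2).
\]
For $\alpha\ge1$, the sequence $s-\frac{g_{11}}{g_{21}}y_2=z_1-\frac{g_{11}}{g_{21}}(g_{22}x_2+z_2)$ has power at most $5+16P^{2-\alpha}$. Lemma~\ref{lm:est} now gives \eqref{eq:B2}.

\subsection{Proof of bound \eqref{eq:B3}}

By \eqref{eq:fano}, \eqref{eq:chain} and the Markov chain $w_1\to x_1\to(y_1,y_2)$,
\begin{equation}\label{eq:R1}
nR_1\le\I(x_1;y_1|y_2)\le\I(x_1;x_2|y_2)+\I(x_1;y_1|x_2,y_2).
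\end{equation}
Since the inputs are independent, \eqref{eq:fano} and \eqref{eq:chain} also give
\[
nR_2+\I(x_1;x_2|y_2)\le\I(x_2;x_1,y_2)=\I(x_2;y_2|x_1)\le\I(x_2;y_1|x_1)+\I(x_2;y_2|x_1,y_1).
\]
Adding these two inequalities to $nR_1\le\I(x_1;y_1)$ yields
\[
n(2R_1+R_2)\le\I(x;y_1)+\I(x_1;y_1|x_2,y_2)+\I(x_2;y_2|x_1,y_1).
\]
The power of $y_1$ is at most $17P^{\max\{1,\alpha\}}=17P^{\alpha+\tau}$. For $k=1,2$, the sequence
\[
y_k-g_{k\ell}x_\ell-\frac{g_{kk}}{g_{\ell k}}(y_\ell-g_{\ell\ell}x_\ell)=z_k-\frac{g_{kk}}{g_{\ell k}}z_\ell
\]
has power at most $5P^\tau$. Applying Lemma~\ref{lm:est} to each of the three terms proves \eqref{eq:B3}, and with it Lemma~\ref{lm:outer}.\hfill$\square$

\medskip
\emph{Remark.} If $\alpha=\kappa=1$, then $y_k-\frac{g_{kk}}{g_{\ell k}}y_\ell=z_k-\frac{g_{kk}}{g_{\ell k}}z_\ell$ has power at most $5$. The first inequality in \eqref{eq:R1}, its counterpart for user~2, and Lemma~\ref{lm:est} give $R_k\le\frac12\log5$. Hence $\dsum=0$ in this case.

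\section{Conclusion}\label{sec:concl}

The secure sum GDoF of the symmetric channel is the sum of two parts. Gaussian wiretap coding gives $(1-\alpha)^+$ per user. Jammed digits with random weights add $\min\{\alpha/3,(\alpha-2|1-\alpha|)^+\}$ per user, provided that $\alpha\ne1$ or the cross ratio is irrational. We have not determined the GDoF at $\alpha=1$ for rational cross ratios other than $1$.

\appendices
\section{The gap between the bounds in Theorem~\ref{thm:gap}}

Condition \eqref{eq:cond} says that $\beta_k=\alpha_{\ell\ell}-\alpha_{k\ell}$. Since $1<h_{ij}\le2$, \eqref{eq:rstar} then gives
\[
r_\ell^*\ge\tfrac12\log(1+P^{\beta_k}/5)-\tfrac12\log5 .
\]
As $6+48P^{\beta_k}\le240(1+P^{\beta_k}/5)$, the $k$th term on the right of \eqref{eq:B1} is at most $r_\ell^*+\frac12\log1200$. Hence
\[
\Csum\le r_1^*+r_2^*+\log1200<r_1^*+r_2^*+11 .
\]

\end{document}
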